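# Convergence control for kernel Stein discrepancies: sharp limits on the growth of the score

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Stein discrepancy (KSD) is a reliable measure of sample quality only if it cannot vanish along samples that converge to the wrong distribution. For translation-invariant kernels, this property is known to hold when the score of the target grows at most root-exponentially. We determine how much growth can actually be allowed. Convergence control is shown to depend exactly on the Stein functions that are bounded below. From this we deduce that a growth bound $\theta(|x|)$ suffices for all kernels with a positive, radially nonincreasing spectral density if and only if $\int_1^\infty r^{-2}\log\theta(r)\,dr<\infty$. A dual spectral condition identifies the kernels, such as Matérn, that need no growth bound. For the inverse multiquadric (IMQ) kernel with scale $c$, the exact condition is $\log\theta(r)=O(e^{\pi r/c})$. For the Gaussian kernel with bandwidth $\sigma$, the threshold is $e^{r^2/\sigma^2}$. Beyond these limits, there are smooth, nearly Gaussian targets for which every distribution is the limit of samples with vanishing KSD. Finally, no growth bound is needed for inward-pointing scores. This covers log-concave targets and removes the growth hypothesis from the known weak convergence theorem for the IMQ kernel.

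## 1. Introduction

Kernel Stein discrepancies are widely used to compare a sample with a distribution $P$ known up to normalization [3, 4, 10]. They combine a reproducing kernel Hilbert space (RKHS) with the score $s=\nabla\log p$ of the target, and they can be evaluated in closed form. Their use in sampler selection, thinning and variational inference rests on the guarantee that a vanishing discrepancy forces convergence to $P$ [11].

Such a guarantee has two parts: mass must not escape to infinity, and a tight sequence must not converge to a wrong limit. The second property is called *tight convergence control*. Gorham and Mackey [4] established it for distantly dissipative targets with Lipschitz score. Barp, Simon-Gabriel, Girolami and Mackey [2] showed that it holds whenever the bounded Stein functions separate $P$ from all other distributions. For translation-invariant kernels whose spectral density is bounded away from zero on compact sets, they verified this condition when

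$$
|s(x)|=O\big(e^{a\sqrt{|x|}}\big)\quad\text{for some }a>0. \tag{1}
$$

The same hypothesis appears in their weak convergence theorem for the IMQ kernel, and their construction is used in later work on moment control [8].

Faster growth can be accommodated by tilting the kernel with a weight adapted to the score [2]. This leaves open what the usual, untilted kernels can do. The question is relevant because (1) already fails for Poisson regression and for Neal's funnel [12]. To our knowledge, it was not known whether any growth restriction is necessary. Indeed, it is stated in [6, Section 2.2] that separation alone implies tight convergence control.

We answer this question for radial kernels with a positive nonincreasing spectral density $\rho$. The table gives the conditions on $\theta$ under which tight convergence is controlled for every target with $|s(x)|=O(\theta(|x|))$.

| Kernel | Control holds | Control fails |
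|---|---|---|
| All kernels of the class | $\int_1^\infty r^{-2}\log\theta(r)\,dr<\infty$ | otherwise, for some kernel |
| Gaussian, bandwidth $\sigma$ | $\theta(r)=O(e^{r^2/\sigma^2-\varepsilon r})$, some $\varepsilon>0$ | $\theta(r)\ge e^{r^2/\sigma^2-o(r)}$ |
| IMQ, scale $c$ | $\log\theta(r)=O(e^{\pi r/c})$ | otherwise |
| Any with $\int_1^\infty r^{-2}\log\rho(r)\,dr>-\infty$ | every $\theta$ | never |

No other kernel of the class shares the property in the last row, and none of the thresholds depends on the dimension.

The proofs start from an exact criterion, in which the bounded functions of [2] are replaced by functions that are only bounded below. The distinction has consequences. For some log-concave targets the only bounded Stein function is zero, and yet convergence is controlled.

Section 2 fixes the setting, and Section 3 recalls three ways in which a KSD can identify its target. Section 4 proves the criterion. Section 5 turns it into sufficient conditions, and Section 6 constructs targets for which control fails. Section 7 combines the two to obtain the thresholds. Section 8 shows that the three notions are distinct. Auxiliary proofs are in the appendices.

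## 2. Sample quality assessment and the role of the score

A *target* is a probability measure $P$ on $\mathbb R^d$ with a positive $C^1$ density $p$ whose score $s=\nabla\log p$ is $P$-integrable. We write $Qf=\int f\,dQ$, and $\Rightarrow$ denotes weak convergence. An *empirical measure* is an equally weighted average of finitely many point masses, with repetitions allowed. Constants $C$ may change from line to line.

Throughout the paper, the kernel has the form

$$
k(x,y)=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot(x-y)}\rho(|\omega|)\,d\omega,
\qquad
\int(1+|\omega|^2)\rho(|\omega|)\,d\omega<\infty, \tag{2}
$$

with $\rho$ positive and nonincreasing on $(0,\infty)$. The main examples are the following.

- The Gaussian kernel $e^{-|x-y|^2/(2\sigma^2)}$ has $\rho(r)\propto e^{-\sigma^2r^2/2}$.
- The Matérn kernel of order $\nu>1$ has $\rho(r)\propto(a^2+r^2)^{-\nu-d/2}$.
- The IMQ kernel $(c^2+|x-y|^2)^{-\beta}$, with $c,\beta>0$, is a scale mixture of Gaussians. Its spectral density is proportional to $r^{\beta-d/2}K_{\beta-d/2}(cr)$, where $K$ is the modified Bessel function. Hence

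$$
\rho(r)\asymp r^{\beta-(d+1)/2}e^{-cr},\qquad r\ge1. \tag{3}
$$

Put $e_\omega(x)=e^{\mathrm i\omega\cdot x}$, and normalize the Fourier transform by $f=\int e_\omega\hat f(\omega)\,d\omega$. The RKHS $\mathcal H$ of $k$ consists of the real functions of this form with

$$
\|f\|^2=\int\frac{|\hat f(\omega)|^2}{\rho(|\omega|)}\,d\omega<\infty .
$$

By (2) and Cauchy–Schwarz, these functions are $C^1$ and satisfy

$$
\|f\|_\infty+\|\nabla f\|_\infty\le C\|f\|. \tag{4}
$$

Together with weak compactness, (4) shows that the unit ball of $\mathcal H$ is compact under locally uniform convergence.

The Stein operator acts on scalar functions $f$ and on vector fields $g\in\mathcal H^d$ by

$$
T_\ell f=\partial_\ell f+s_\ell f,\qquad
Tg=\sum_{\ell=1}^dT_\ell g_\ell=\operatorname{div}g+s\cdot g .
$$

The *Stein functions* $Tg$ are continuous and have mean zero under $P$. As in [2], we define the KSD of an arbitrary probability measure using the integrals that make sense:

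$$
S(Q)=\sup\big\{|Q(Tg)|:\ \|g\|\le1,\ (Tg)^-\in L^1(Q)\big\}.
$$

By (4), there are vectors $\xi(x)\in\mathcal H^d$ with $Tg(x)=\langle g,\xi(x)\rangle$. For finitely supported $Q$, we therefore have $S(Q)=\|Q\xi\|$, which is the quantity computed in practice. All the sequences in our counterexamples consist of empirical measures.

The norm of $\xi(x)$ grows with $|s(x)|$. A vanishing fraction of the sample can thus make a contribution of order one to $Q\xi$. Our problem is to decide when such contributions can cancel the discrepancy of the remaining points.

## 3. Three notions of identification

The first two notions are taken from [2].

**Definition 1 (Bounded separation).** The KSD is *boundedly separating* if, for every $Q\ne P$, there is a $g\in\mathcal H^d$ such that $Tg$ is bounded and $Q(Tg)\neq0$.

**Definition 2 (Tight convergence control).** The KSD *controls tight convergence* if every tight sequence with $S(Q_n)\to0$ satisfies $Q_n\Rightarrow P$.

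The third notion concerns one fixed alternative at a time.

**Definition 3 (Separation of embeddable measures).** A probability measure is *embeddable* if it integrates every Stein function. The KSD *separates embeddable measures* if $S(Q)>0$ for every embeddable $Q\neq P$.

To describe growth, we call a continuous nondecreasing function $\theta$ on $[0,\infty)$ an *envelope* if $\theta(r)\ge1+r$. An envelope is *admissible* for $k$ if the KSD controls tight convergence for every target with

$$
\sup_x\frac{|s(x)|}{\theta(|x|)}<\infty .
$$

In these terms, the result of [2] says that root-exponential envelopes are admissible for every kernel (2).

## 4. Characterization of tight convergence control

Consider the convex cone

$$
\mathcal C=\{g\in\mathcal H^d:\ \inf_xTg(x)>-\infty\}
$$

and the restricted discrepancy

$$
S_*(Q)=\sup\{Q(Tg):\ g\in\mathcal C,\ \|g\|\le1\}\in[0,\infty].
$$

**Theorem 1.** *Let $Q$ be a probability measure. Every sequence $Q_n\Rightarrow Q$ satisfies $\liminf_nS(Q_n)\ge S_*(Q)$, and some sequence of empirical measures $Q_n\Rightarrow Q$ satisfies $S(Q_n)\to S_*(Q)$. Consequently, the KSD controls tight convergence if and only if*

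$$
S_*(Q)>0\qquad\text{for every }Q\ne P. \tag{5}
$$

*Proof.* Let $g\in\mathcal C$ with $\|g\|\le1$. Since $Tg$ is continuous and bounded below, the portmanteau theorem gives

$$
Q(Tg)\le\liminf_nQ_n(Tg)\le\liminf_nS(Q_n).
$$

This proves the first assertion. It also proves the second when $S_*(Q)=\infty$, because empirical measures are weakly dense.

Suppose that $a=S_*(Q)<\infty$. Choose bounded continuous functions $f_1,f_2,\ldots$ that determine weak convergence. Fix $n$, let $F=(f_1,\ldots,f_n)$, and consider the convex set

$$
A=\{(RF,\ R\xi-v):\ R\text{ a finitely supported probability},\ \|v\|\le a\}
\subset\mathbb R^n\times\mathcal H^d .
$$

We claim that $(QF,0)$ lies in the closure of $A$. Otherwise, the Hahn–Banach theorem provides $\lambda\in\mathbb R^n$, $g\in\mathcal H^d$ and $\eta>0$ such that

$$
\lambda\cdot RF+\langle g,R\xi-v\rangle\ge\lambda\cdot QF+\eta
$$

for all such $R$ and $v$. Taking $R=\delta_x$ and minimizing over $v$ gives

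$$
Tg(x)\ge a\|g\|+\eta+\lambda\cdot(QF-F(x)),\qquad x\in\mathbb R^d .
$$

As $F$ is bounded, $g\in\mathcal C$. Integration against $Q$ yields $Q(Tg)\ge a\|g\|+\eta$, which contradicts the definition of $a$.

There is therefore a finitely supported $Q_n$ with $|Q_nF-QF|<1/n$ and $S(Q_n)<a+1/n$. A small change makes its weights rational and preserves both inequalities. The resulting empirical measures converge weakly to $Q$, and $S(Q_n)\to a$ by the first assertion.

Finally, if (5) fails at some $Q$, this sequence violates Definition 2. If (5) holds, every weak limit point of a sequence with $S(Q_n)\to0$ equals $P$, and Prokhorov's theorem completes the proof. $\square$

Thus $S_*(Q)$ is the part of the discrepancy that no small perturbation of $Q$ can remove. If $Tg$ is bounded, both $g$ and $-g$ lie in $\mathcal C$. We therefore recover the result of [2] that bounded separation implies tight convergence control.

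## 5. Sufficient conditions for convergence control

### 5.1 General conditions

We first identify families of test functions that determine $P$.

**Lemma 1.** *Let $Q$ be a probability measure, and let $\mathcal W\subset\mathcal H$ or, more generally, let $\mathcal W$ be a family of bounded real $C^1$ functions with bounded gradients. Assume that $\mathcal W$ has no common zero and that every $w\in\mathcal W$ satisfies $|s|w\in L^1(Q)$ and*

$$
Q\big(T_\ell(we_\omega)\big)=0,\qquad\omega\in\mathbb R^d,\quad 1\le\ell\le d. \tag{6}
$$

*Then $Q=P$.*

*Proof.* We have $T_\ell(we_\omega)=e_\omega(T_\ell w+\mathrm i\omega_\ell w)$. For $\psi\in C_c^\infty$, we may therefore integrate (6) against $\hat\psi(\omega)$ and apply Fubini's theorem. This gives $Q(T_\ell(w\psi))=0$, and the identity extends to $\psi\in C_c^1$ by mollification.

Given $\varphi\in C_c^1$, choose $w_1,\ldots,w_m\in\mathcal W$ such that $W=\sum_jw_j^2$ is positive on its support. The decomposition $\varphi=\sum_jw_j\,(\varphi w_j/W)$ shows that $Q(T_\ell\varphi)=0$.

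Now take $\varphi=\psi/p$ with $\psi\in C_c^\infty$. Then $T_\ell\varphi=\partial_\ell\psi/p$, so the measure $p^{-1}Q$ has zero distributional gradient. It is a multiple of Lebesgue measure, and hence $Q=P$. $\square$

We call $w\in\mathcal H$ a *window* if

$$
\int\frac{|\hat w(\omega)|^2}{\rho(|\omega+\eta|)}\,d\omega<\infty
\qquad\text{for every }\eta\in\mathbb R^d. \tag{7}
$$

The real and imaginary parts of $we_\eta$ then belong to $\mathcal H$ for every $\eta$. Translates of windows are windows. So is every real function whose Fourier transform is bounded and compactly supported.

In particular, there is a strictly positive Schwartz window $w_0$ with $\hat w_0\in C_c^\infty$. To obtain it, take a real $v\ne0$ with $\hat v\in C_c^\infty$ and convolve $v^2$ with a Gaussian density.

**Proposition 1.** *The KSD controls tight convergence under either of the following conditions.*

1. *There is a family of windows without a common zero such that $|s|w$ is bounded for each member $w$. In this case the KSD is also boundedly separating.*
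2. *The score points inward, in the sense that for some $r_0>0$ and $C,m\ge0$,*

$$
-x\cdot s(x)\ge r_0|s(x)|-C(1+|x|)^m,\qquad x\in\mathbb R^d. \tag{8}
$$

Condition 1 is a variant of the method of [2], which locates a rapidly decaying subspace of $\mathcal H$. Condition 2 uses the one-sided nature of Theorem 1.

*Proof.* Under condition 1, the real and imaginary parts of $T_\ell(we_\omega)$ are bounded Stein functions. If $Q$ gives all of them mean zero, Lemma 1 shows that $Q=P$.

Assume condition 2, and let $S_*(Q)=0$. The field

$$
g_0(x)=-x(1+|x|^2)w_0(x)
$$

has Fourier transform in $C_c^\infty$, so it belongs to $\mathcal H^d$. Since $w_0$ is a Schwartz function, (8) gives

$$
Tg_0\ge r_0(1+|x|^2)w_0|s|-C .
$$

Hence $g_0\in\mathcal C$ and $Q(Tg_0)\le0$. It follows that both $Tg_0$ and $w_0|s|$ are $Q$-integrable.

Let $g$ have one component equal to $\pm w_0\cos(\omega\cdot x)$ or $\pm w_0\sin(\omega\cdot x)$, and all other components zero. For $0<\varepsilon<1$,

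$$
T(g+\varepsilon g_0)\ge w_0|s|\big(\varepsilon r_0(1+|x|^2)-1\big)-C .
$$

The first term on the right is continuous, and it is nonnegative outside a compact set. Thus $g+\varepsilon g_0\in\mathcal C$, and

$$
Q(Tg)\le-\varepsilon\,Q(Tg_0).
$$

Letting $\varepsilon\to0$ and using both signs gives (6) for $w_0$. By Lemma 1, $Q=P$, and Theorem 1 applies. $\square$

### 5.2 Targets requiring no growth bound

**Log-concave targets.** Suppose that $V=-\log p$ is convex. For $|y|\le1$,

$$
(x-y)\cdot\nabla V(x)\ge V(x)-V(y)\ge-C,
$$

because a log-concave density is bounded. Optimizing over $y$ gives $-x\cdot s\ge|s|-C$. Thus every kernel (2) controls tight convergence for every log-concave target.

**Weak convergence with the IMQ kernel.** The next statement is proved in [2] under the additional assumption (1).

**Corollary 1.** *Suppose that, for some $r_0,r_1,r_2>0$ and $u>1/2$,*

$$
-x\cdot s(x)\ge r_0|s(x)|+r_1|x|^{2u}-r_2,\qquad x\in\mathbb R^d. \tag{9}
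$$

*For the IMQ kernel with $0<\beta<2u-1$, every sequence with $S(Q_n)\to0$ satisfies $Q_n\Rightarrow P$.*

*Proof.* The sequence is tight by the argument of [2, 4], which is reproduced in Appendix A. Since (9) implies (8), Proposition 1 applies. $\square$

## 6. A constructive family of targets without convergence control

Let $\mathcal H_1$ be the RKHS on $\mathbb R$ of the restriction of $k$ to a line. Its spectral density is

$$
\rho_1(\tau)=\int_{\mathbb R^{d-1}}\rho\big(\sqrt{\tau^2+|\omega'|^2}\big)\,d\omega',
$$

with $\rho_1(\tau)=\rho(|\tau|)$ when $d=1$. The restriction of any $f\in\mathcal H$ to any line belongs to $\mathcal H_1$ [1].

We call an envelope $\theta$ *annihilating* if

$$
G\in\mathcal H_1,\quad\sup_t\theta(|t|)|G(t)|<\infty
\qquad\Longrightarrow\qquad G=0. \tag{10}
$$

**Proposition 2.** *Let $\theta$ be annihilating, let $\varepsilon>0$, and let $N$ be the standard Gaussian measure on $\mathbb R^d$. There is a target with a $C^\infty$ density such that*

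$$
|s(x)|\le5\sqrt d\,\theta(|x|),\qquad
\Big|\log\frac{dP}{dN}\Big|\le\varepsilon,\qquad
\int|s(x)+x|^2\,dP\le\varepsilon, \tag{11}
$$

*and such that every probability measure on $\mathbb R^d$ is the weak limit of empirical measures $Q_n$ with $S(Q_n)\to0$. In particular, $\theta$ is not admissible.*

*Proof.* Define

$$
t_0=0,\qquad t_{j+1}=t_j+\frac1{\theta(t_j+1)},\qquad t_{-j}=-t_j\qquad(j\ge0).
$$

Since $\theta$ is locally bounded, $t_j\to\infty$. Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le\chi(0)=1$, and put

$$
a(t)=\sum_{j\in\mathbb Z}(-1)^j\,2\theta(|t_j|)\,\chi\Big(\frac{t-t_j}{\delta_j}\Big).
$$

Given $\eta>0$, choose the widths $\delta_j$ so small that the supports are disjoint, that $\theta(|t|)\ge\theta(|t_j|)/2$ on the $j$th support, and that $\int(|a|+a^2)\le\eta$.

Let $P$ be the product of $d$ copies of the law with density proportional to $\exp\big(-t^2/2+\int_0^ta\big)$. Then $s_\ell(x)=q(x_\ell)$, where $q(t)=-t+a(t)$, and

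$$
|q(t)|\le5\theta(|t|),\qquad(-1)^jq(t_j)\ge\theta(|t_j|).
$$

Moreover, $|\log dP/dN|\le2d\eta$ and $\int|s+x|^2dP\le de^{2\eta}\eta$. Thus (11) holds for small $\eta$.

We now show that $\mathcal C=\{0\}$. Let $g\in\mathcal C$, fix all coordinates except $x_\ell=t$, and let $G(t)$ be the restriction of $g_\ell$ to this line. By (4), all terms of $Tg$ other than $qG$ are bounded along the line. Hence $qG\ge-M$ for some $M\ge0$, and

$$
(-1)^jG(t_j)\ge-\frac M{\theta(|t_j|)} .
$$

Let $t\in[t_j,t_{j+1}]$ with $j\ge0$. Both $t_{j+1}$ and $t_{j+2}$ lie in $[t,\,t+2/\theta(t)]$. At one of these points $G\ge-M/\theta(t)$, and at the other $G\le M/\theta(t)$. Therefore

$$
|G(t)|\le\frac{M+2\|G'\|_\infty}{\theta(t)} .
$$

The same argument applies to negative $t$, so (10) gives $G=0$. Since the line and the index $\ell$ were arbitrary, $g=0$.

It follows that $S_*(Q)=0$ for every $Q$, and Theorem 1 provides the empirical measures. $\square$

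A related construction, given in Appendix B, shows that the term $r_0|s|$ cannot be dropped from (8) or (9).

**Proposition 3.** *Let $d\ge2$, and let $k$ be a Gaussian or IMQ kernel. There is a target with a $C^\infty$ density such that $-x\cdot s(x)\ge|x|^2-1$ for all $x$, and such that some empirical measures with $S(Q_n)\to0$ converge weakly to a distribution supported on a ray.*

## 7. Sharp growth thresholds

Propositions 1 and 2 reduce admissibility to the question of how fast functions in the RKHS can decay. Every negative statement in this section is proved by verifying (10). It therefore comes with the full conclusion of Proposition 2.

### 7.1 Two logarithmic integral criteria

**Theorem 2.**

*(a) An envelope $\theta$ is admissible for every kernel (2) if and only if*

$$
\int_1^\infty\frac{\log\theta(r)}{r^2}\,dr<\infty. \tag{12}
$$

*(b) A kernel (2) controls tight convergence for every target if and only if*

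$$
\int_1^\infty\frac{\log\rho(r)}{r^2}\,dr>-\infty. \tag{13}
$$

We use two classical facts. The first follows from Paley and Wiener [13, Theorem XII]: if $v\in L^2(\mathbb R)$ is nonzero and compactly supported, then

$$
\int_{\mathbb R}\frac{\big|\log|\hat v(t)|\big|}{1+t^2}\,dt<\infty. \tag{14}
$$

The second is the converse construction of Ingham and Levinson [7, 9]. A proof of the version we need is included in Appendix C.

**Lemma 2.** *Let $M:[1,\infty)\to[0,\infty)$ be nondecreasing and unbounded, with $\int_1^\infty r^{-2}M(r)\,dr<\infty$. There is a symmetric, compactly supported probability measure on $\mathbb R^d$ whose characteristic function satisfies $|\phi(z)|\le e^{1-M(|z|)}$ for $z\in\mathbb R^d$, $|z|\ge1$.*

*Proof of Theorem 2.*

*Necessity in (a).* Suppose that (12) fails. Let $\mathcal G$ be the set of 1-Lipschitz functions on $\mathbb R$ with $\theta(|t|)|G(t)|\le1$ for all $t$. Since $\theta(r)\ge1+r$, the Arzelà–Ascoli theorem and dominated convergence show that $\mathcal G$ is compact in $L^2$.

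By (14), no nonzero $G\in\mathcal G$ has a compactly supported Fourier transform. Compactness then gives numbers $\delta_n>0$ such that

$$
\int_{|\tau|\ge n}|\hat G(\tau)|^2\,d\tau\ge\delta_n
\qquad\text{whenever }G\in\mathcal G,\ \|G\|_{L^2}\ge1/n .
$$

Choose a positive nonincreasing function $m\le1$ with $m(n)\le\delta_n/n$, and set $\rho(r)=m(r)e^{-r^2}$. This defines a kernel (2) with $\rho_1(\tau)\le Cm(|\tau|)$. Every nonzero $G\in\mathcal G$ then satisfies $\int|\hat G|^2/\rho_1\ge n/C$ for all large $n$, so $\mathcal G\cap\mathcal H_1=\{0\}$. Any function satisfying the premise of (10) has a positive multiple in $\mathcal G$. Thus $\theta$ is annihilating for this kernel.

*Sufficiency in (a).* Apply Lemma 2 with

$$
M(r)=\log\theta(2r)+(d+1)\log r .
$$

The function $\phi$ is real and integrable, and $\phi(0)=1$. Its Fourier transform is bounded and compactly supported, so it is a window. For fixed $y$ and large $|x|$ we have $|x|\le2|x-y|$, and hence $\theta(|x|)\phi(x-y)$ is bounded in $x$. The translates of $\phi$ therefore satisfy condition 1 of Proposition 1.

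*Necessity in (b).* Suppose that (13) fails. Monotonicity and integrability give $\rho(r)\le Cr^{-d}$. For $d\ge2$ and $\tau\ge1$, it follows that

$$
\rho_1(\tau)\le C\rho(\tau)^{1/(2d)}\int_{\mathbb R^{d-1}}(1+|\omega'|^2)^{-(2d-1)/4}\,d\omega'
\le C\rho(\tau)^{1/(2d)} .
$$

Hence $\int_1^\infty\tau^{-2}\log\rho_1(\tau)\,d\tau=-\infty$ in every dimension. For $G\in\mathcal H_1$, the inequality

$$
2\log|\hat G|\le\log\rho_1+|\hat G|^2/\rho_1
$$

shows that the integral in (14) diverges. Thus $\mathcal H_1$ contains no nonzero compactly supported function.

The sets

$$
B_n=\Big\{G\in\mathcal H_1:\ \|G\|\le1,\ \max_{|t|\le n}|G(t)|\ge1/n\Big\}
$$

are compact under locally uniform convergence. The functional $\sup_{|t|\ge n}|G(t)|$ is lower semicontinuous and positive on $B_n$, so it is bounded below there by some $\delta_n>0$. Choose an envelope with $\theta(n)\ge n/\delta_n$. Every nonzero element of the unit ball belongs to $B_n$ for all large $n$, and consequently has $\sup_t\theta(|t|)|G(t)|=\infty$. This envelope is annihilating.

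*Sufficiency in (b).* Apply Lemma 2 with

$$
M(r)=\log^+\frac1{\rho(2r)}+(d+1)\log r .
$$

The resulting measure has a continuous, compactly supported density $w$, and

$$
|\hat w(\omega)|^2\le C\rho(2|\omega|)\,|\omega|^{-2d-2},\qquad|\omega|\ge1 .
$$

Since $\rho(|\omega+\eta|)\ge\rho(2|\omega|)$ for $|\omega|\ge|\eta|$, condition (7) holds. A continuous score is bounded on the support of each translate of $w$, so Proposition 1 applies to every target. $\square$

The sufficiency proof in (a) uses only (4) and a positive lower bound for the spectral density on compact sets. It therefore extends to the nonradial kernels with these properties. Thus (12) is the optimal replacement for (1) in the theorem of [2]. It allows $\log\theta(r)\sim r/\log^2r$ and excludes exponential growth.

**Matérn kernels.** These satisfy (13), so they control tight convergence for every target.

### 7.2 The inverse multiquadric and Gaussian kernels

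Both kernels violate (13), so each needs some growth restriction.

**Theorem 3.**

*(a) An envelope $\theta$ is admissible for the IMQ kernel $(c^2+|x-y|^2)^{-\beta}$ if and only if*

$$
\log\theta(r)=O(e^{\pi r/c}). \tag{15}
$$

*(b) For the Gaussian kernel $e^{-|x-y|^2/(2\sigma^2)}$, an envelope is admissible if $\theta(r)=O(e^{r^2/\sigma^2-\varepsilon r})$ for some $\varepsilon>0$. It is not admissible if $\theta(r)\ge e^{r^2/\sigma^2-o(r)}$. In particular, growth of order $e^{ar^2}$, with $a>0$, is admissible exactly when $a<\sigma^{-2}$.*

*Proof.*

*Necessity in (a).* Suppose that (15) fails, and let $G\in\mathcal H_1$ satisfy $|G(t)|\le C/\theta(|t|)$. Let $\varphi$ be smooth and supported in $[-1,1]$. By Cauchy–Schwarz and (3) in dimension one,

$$
\int|\hat G\hat\varphi|\,e^{c|\tau|/2}\,d\tau
\le\|G\|\Big(\int\rho_1|\hat\varphi|^2e^{c|\tau|}\,d\tau\Big)^{1/2}<\infty .
$$

Thus $F=G*\varphi$ extends to a bounded holomorphic function on the strip $|\operatorname{Im}z|<c/2$. After multiplying by a positive constant, we may assume that $|F|\le1$. Moreover, $|F(t)|\le C/\theta(r)$ for $t\ge r+1$, with $C$ independent of $r\ge0$.

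The map $\zeta=e^{\pi(z-r-1)/c}$ takes the strip slit along $[r+1,\infty)$ onto the right half-plane slit along $[1,\infty)$. There, the harmonic measure of the slit is $\frac2\pi\operatorname{Re}\arcsin\zeta$, which is at least $2\zeta/\pi$ for $0<\zeta<1$. The maximum principle for $\log|F|$ now gives

$$
\log|F(t)|\le-\frac2\pi\,e^{\pi(t-r-1)/c}\,\log\frac{\theta(r)}C
$$

for real $t<r+1$, provided $\theta(r)\ge C$. Since (15) fails, the right-hand side tends to $-\infty$ along a sequence $r\to\infty$. Hence $G*\varphi=0$ for every $\varphi$, so $G=0$.

*Sufficiency in (a).* Suppose that $\log\theta(r)\le Ae^{\pi r/c}$ for all $r$, and put $B=2Ae^{\pi/c}$. Writing $z\cdot z=\sum_\ell z_\ell^2$, define

$$
v(z)=\exp\Big(-z\cdot z-B\cosh\big(\pi\sqrt{z\cdot z}/c\big)\Big),\qquad z\in\mathbb C^d .
$$

This function is entire because $\cosh$ is even. For $z=x+\mathrm iy$,

$$
(\operatorname{Im}\sqrt{z\cdot z})^2=\tfrac12\big(|z\cdot z|-\operatorname{Re}(z\cdot z)\big)\le|y|^2 .
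$$

When $|y|\le c/2$, the hyperbolic cosine therefore has nonnegative real part, and $|v(z)|\le e^{c^2/4-|x|^2}$. Shifting the Fourier integral to $y=-c\omega/(2|\omega|)$ gives $|\hat v(\omega)|\le Ce^{-c|\omega|/2}$.

Let $w=v*\varphi$, where $\varphi$ is a smooth probability density supported in the unit ball. For every $n$,

$$
|\hat w(\omega)|\le C_n(1+|\omega|)^{-n}e^{-c|\omega|/2},
$$

so $w$ is a window by (3). It is strictly positive, and for $|x|\ge1$,

$$
w(x)\le\exp\Big(-\frac B2e^{\pi(|x|-1)/c}\Big)\le\frac1{\theta(|x|)} .
$$

Proposition 1 applies.

*The negative part of (b).* Let $\Psi(x)=e^{-|x|^2/\sigma^2}$. Its Fourier transform is proportional to $\sqrt\rho$, so $\mathcal H=\Psi*L^2$ in every dimension.

Let $G=\Psi*v\in\mathcal H_1$ satisfy $|G(t)|\le C/\theta(|t|)$, and consider the entire function

$$
F(z)=e^{z^2/\sigma^2}G(z)=\int e^{(2zt-t^2)/\sigma^2}v(t)\,dt .
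$$

Cauchy–Schwarz gives $|F(x+\mathrm iy)|\le C_0e^{x^2/\sigma^2}$. By the Riemann–Lebesgue lemma, $F(\mathrm iy)\to0$ as $|y|\to\infty$. The assumption on $\theta$ gives $|F(x)|\le A_\varepsilon e^{\varepsilon|x|}$ on the real axis, for every $\varepsilon>0$.

We follow the Phragmén–Lindelöf argument behind Hardy's uncertainty principle [5]. For $\delta>0$, consider

$$
F(z)\,e^{-\varepsilon z+\mathrm i\delta z^2}
$$

on the first quadrant. It is bounded by $C_0$ where $y\ge x/(2\delta\sigma^2)$, and by $A_\varepsilon$ on the real axis. The remaining sector has opening less than $\pi/2$, and the function has order at most two. It is therefore bounded by $\max(C_0,A_\varepsilon)$ on the whole quadrant.

Let $\delta\to0$ and use $F(\bar z)=\overline{F(z)}$. We find that $F(z)e^{-\varepsilon z}$ is bounded on the right half-plane. It is then bounded there by its bound $C_0$ on the imaginary axis. Letting $\varepsilon\to0$ gives $|F|\le C_0$ on the right half-plane, and the same argument applies to $F(-z)$. By Liouville's theorem $F$ is constant, and the constant is zero. Thus $G=0$.

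*The positive part of (b).* Suppose that $|s(x)|\le Ce^{|x|^2/\sigma^2-\varepsilon|x|}$ and that $S_*(Q)=0$. The function

$$
L_\ell(z)=\int T_\ell\big(\Psi(x)e^{z\cdot x}\big)\,dQ(x)
$$

is holomorphic on the tube $\{z\in\mathbb C^d:|\operatorname{Re}z|<\varepsilon/2\}$, because the integrand is bounded in $x$, locally uniformly in $z$.

For real $\varphi\in C_c^\infty$ supported in $\{|t|<\varepsilon/2\}$, put

$$
f(x)=\int\Psi(x)e^{t\cdot x}\varphi(t)\,dt
=\int\Psi(x-\sigma^2t/2)\,e^{\sigma^2|t|^2/4}\varphi(t)\,dt .
$$

The second expression shows that $f\in\mathcal H$, and the first shows that $T_\ell f$ is bounded. Hence

$$
\int L_\ell(t)\varphi(t)\,dt=Q(T_\ell f)=0 .
$$

So $L_\ell$ vanishes on a real ball, and therefore on the whole tube. Taking $z=\mathrm i\omega$ gives (6) with $w=\Psi$. Lemma 1 yields $Q=P$, and Theorem 1 completes the proof. $\square$

**Models with exponentially growing scores.** A Poisson regression posterior with logarithmic link and Gaussian prior has a score of order $e^{C|x|}$. So does the funnel

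$$
p(v,z)\propto\exp\big(-v^2/18-v/2-z^2e^{-v}/2\big).
$$

By Theorem 2(a), exponential growth cannot be covered by a growth theorem valid for all kernels. Theorems 2(b) and 3 cover it for the Matérn, IMQ and Gaussian kernels, at every length scale.

## 8. A strict hierarchy of identification properties

Theorem 1, together with the use of constant sequences in Definition 2, gives

$$
\text{bounded separation}\ \Longrightarrow\ \text{tight convergence control}\ \Longrightarrow\ \text{separation of embeddable measures}.
$$

**Corollary 2.** *If a kernel satisfies (13), all three properties hold for every target. If it does not, neither implication can be reversed.*

*Proof.* Under (13), the proof of Theorem 2(b) verifies condition 1 of Proposition 1, which gives bounded separation. Suppose now that (13) fails, and let $\theta$ be an annihilating envelope.

Separation of embeddable measures holds for every target. Indeed, let $Q$ be embeddable with $S(Q)=0$. Then $s_\ell w_0=T_\ell w_0-\partial_\ell w_0$ is $Q$-integrable, and (6) holds for $w_0$. Lemma 1 gives $Q=P$. The target of Proposition 2 therefore shows that the second implication is strict.

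For the first implication, consider

$$
p(x)\propto\prod_{\ell=1}^d\exp\Big(-\int_0^{|x_\ell|}t\,\theta(t)\,dt\Big),
\qquad s_\ell(x)=-x_\ell\,\theta(|x_\ell|).
$$

This density is log-concave. Its score is integrable, since each factor has finite total variation. By Section 5.2, tight convergence is controlled.

If $Tg$ is bounded, then $\theta(|x_\ell|)g_\ell(x)$ is bounded along every line parallel to the $\ell$th axis. By (10), $g=0$. Thus there is no nonzero bounded Stein function. $\square$

## 9. Conclusions

Tight convergence control is decided by the Stein functions that are bounded below. For a class of targets defined by score growth, this becomes a question about the fastest decay available in the RKHS. The answer gives the optimal general replacement for the root-exponential condition, identifies the kernels that work for all targets, and locates the thresholds of the IMQ and Gaussian kernels. For the Gaussian kernel, we have not classified irregular envelopes that alternate between the two regimes of Theorem 3(b).

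Our counterexamples rely on scores that oscillate rapidly. When the score points inward in the sense of (8), its size is irrelevant, and the usual kernels control tight convergence without modification.

## Appendix A. Tightness for the IMQ kernel

Assume (9), and choose $\alpha$ with $(1+\beta)/2<\alpha<u$. Write $k=\int_0^\infty k_t\,d\mu(t)$, where

$$
k_t(x,y)=e^{-t|x-y|^2},\qquad d\mu(t)=\Gamma(\beta)^{-1}t^{\beta-1}e^{-c^2t}\,dt .
$$

The function $x_\ell e^{-t|x|^2}=(2t)^{-1}\partial_{y_\ell}k_t(x,0)$ has norm $(2t)^{-1/2}$ in the RKHS of $k_t$. Furthermore,

$$
f(x):=x_\ell(c^2+|x|^2)^{-\alpha}=C\int t^{\alpha-\beta}x_\ell e^{-t|x|^2}\,d\mu(t).
$$

For any points $y_j$ and coefficients $a_j$, Cauchy–Schwarz gives

$$
\Big|\sum_ja_jf(y_j)\Big|^2\le C\Big(\int t^{2\alpha-2\beta-1}\,d\mu(t)\Big)\sum_{j,j'}a_ja_{j'}k(y_j,y_{j'}).
$$

The integral is finite because $2\alpha>1+\beta$. By the RKHS membership criterion [1], $f\in\mathcal H$.

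Thus $g(x)=-x(c^2+|x|^2)^{-\alpha}$ belongs to $\mathcal H^d$, and

$$
Tg(x)\ge\frac{r_1|x|^{2u}-r_2}{(c^2+|x|^2)^\alpha}-C\longrightarrow\infty\qquad\text{as }|x|\to\infty .
$$

If $S(Q_n)\to0$, then $Q_n(Tg)\le\|g\|S(Q_n)\le1$ for large $n$. Markov's inequality, applied to $Tg-\inf Tg$, gives tightness.

## Appendix B. Proof of Proposition 3

For $x\ne0$, let $g^\perp(x)$ be the component of $g(x)$ orthogonal to $x$. For both kernels, $\rho$ decays at least exponentially, so the elements of $\mathcal H$ are real analytic. Hence $g^\perp$ is real analytic on the connected set $\mathbb R^d\setminus\{0\}$.

The sets

$$
B_n=\Big\{g\in\mathcal H^d:\ \|g\|\le1,\ \max_{1\le|x|\le2}|g^\perp(x)|\ge1/n\Big\}
$$

are compact under locally uniform convergence. By analyticity, each $g\in B_n$ admits a point $y$ with $|y|>n+1$ and a unit vector $e\perp y$ such that $e\cdot g(y)<0$. By compactness, there are $\delta_n>0$ and finitely many such pairs for which every $g\in B_n$ satisfies $e\cdot g(y)<-\delta_n$ at one of them. By (4), we may perturb the pairs and decrease $\delta_n$ so that all points, over all stages $n$, are distinct. They form a locally finite set.

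For a pair $(y_j,e_j)$ from stage $n$, put $A_j=n(1+|y_j|)/\delta_n$ and

$$
b_j(x)=A_j\eta_j^2\,\chi\Big(\frac{x-y_j}{\eta_j}\Big)\sin\frac{e_j\cdot(x-y_j)}{\eta_j^2}.
$$

Here $0<\eta_j<1$, and $\chi$ is smooth and supported in the unit ball, with $\chi(0)=1$. Then $\nabla b_j(y_j)=A_je_j$. Since $|x\cdot e_j|\le\eta_j$ on the support of $b_j$,

$$
|b_j|\le CA_j\eta_j^2,\qquad
|x\cdot\nabla b_j|\le CA_j\eta_j(1+|y_j|),\qquad
\int|\nabla b_j|\,dx\le CA_j\eta_j^d .
$$

Choose the $\eta_j$ so small that the supports are disjoint and that $b=\sum_jb_j$ satisfies $|b|\le1$, $|x\cdot\nabla b|\le1$ and $\nabla b\in L^1$. Then $p\propto e^{-|x|^2/2+b}$ defines a smooth target with

$$
\big|x\cdot s(x)+|x|^2\big|\le1 .
$$

For every $g\in B_n$, some point of stage $n$ satisfies

$$
Tg(y_j)=\operatorname{div}g(y_j)-y_j\cdot g(y_j)+A_j\,e_j\cdot g(y_j)\le(C-n)(1+|y_j|).
$$

A field in the unit ball with $g^\perp\not\equiv0$ belongs to $B_n$ for all large $n$, so it is not in $\mathcal C$. Every $g\in\mathcal C$ therefore has the form $g(x)=a(x)\,x/|x|$, with $a$ bounded and $C^1$ away from the origin.

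Fix a unit vector $v$. For such a field,

$$
r^{d-1}p(rv)\,Tg(rv)=\frac d{dr}\big(r^{d-1}p(rv)\,a(rv)\big),\qquad r>0,
$$

and $|Tg(rv)|\le C(1+r)$. Let $Q$ be the law on the ray $\{rv:r>0\}$ with density proportional to $r^{d-1}p(rv)$. The boundary terms vanish, the one at zero because $d\ge2$. Hence $Q(Tg)=0$ for all $g\in\mathcal C$. Thus $S_*(Q)=0$, and Theorem 1 applies. $\square$

## Appendix C. Proof of Lemma 2

For $j\ge1$, let $r_j=\inf\{r\ge1:M(r)\ge j\}$. Then

$$
\sum_j\frac1{r_j}=\int_1^\infty\frac{\#\{j:r_j<r\}}{r^2}\,dr\le\int_1^\infty\frac{M(r)}{r^2}\,dr<\infty .
$$

Put $a_j=e\sqrt d/r_j$, and let the vectors $U_j$ be independent and uniform on $[-1,1]^d$. The sum $\sum_ja_jU_j$ is bounded and symmetric, with characteristic function

$$
\phi(z)=\prod_j\prod_{\ell=1}^d\frac{\sin(a_jz_\ell)}{a_jz_\ell}.
$$

If $j\le M(|z|)$, then $r_j\le|z|$, so some coordinate satisfies $a_j|z_\ell|\ge e$. The $j$th factor then has modulus at most $e^{-1}$. All other factors have modulus at most one, and hence $|\phi(z)|\le e^{-\lfloor M(|z|)\rfloor}\le e^{1-M(|z|)}$. $\square$
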